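\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\Pw}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bmax}{\beta_{\max}}

\begin{document}

\title{A Deterministic Equivalent of the Dirichlet Classifier\\ on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dirichlet classifier labels the nodes of a graph by diffusing heat from a few labeled nodes, the seeds, and centering the equilibrium temperatures. We analyze it on an arbitrary weighted graph, directed or not, with seeds drawn independently at random. We show that the seeds can be replaced by a deterministic heat bath, found by solving one convex problem. On every graph, the worst-case mean square error of this approximation is within an absolute constant of the worst-case variance of the temperatures. So whenever the temperatures have a deterministic equivalent, the heat bath provides it. We then bound the error relative to the size of the centered temperatures, however small they are. This yields a deterministic criterion for the consistency of the classifier that requires no model of the graph or of the labels.
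\end{abstract}

\section{Introduction}

Harmonic functions have been a standard tool of semi-supervised learning since the work of Zhu, Ghahramani and Lafferty \cite{zhu}. The labeled nodes, or \emph{seeds}, are held at fixed temperatures, and the other nodes are classified by their temperatures at equilibrium. Bonald and De Lara \cite{bonald} showed that these temperatures should first be centered. They proved consistency on a complete graph with two edge weights, and measured large gains on some real graphs with randomly drawn seeds. Their analysis rests on the symmetry of the model, so it leaves open what the algorithm computes on a general graph.

In this paper, we address this question for all graphs. Let $L$ be the Laplacian, and let each node $j$ be a seed with probability $1-e^{-a_j}$, in which case it is held at temperature $f_j$. We compare the random equilibrium $T$ with the vector
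\[
u=(L+C)^{-1}Cf,
\]
where $C$ is the unique positive diagonal matrix for which $(L+C)^{-1}C$ has diagonal $a$. Our main result is that a single explicit parameter gives, up to absolute constants, both the worst-case mean square distance from $T$ to $u$ and the worst-case variance of $T$. No assumption on degrees, dimension or expansion is needed. When seeds are scarce, the centered temperatures can be much smaller than this distance. We handle them by estimating the heat injected by each seed.

The closest results in learning theory concern random geometric graphs. There, the temperatures become constant when seeds are too few \cite{nadler}, and Calder, Slep\v{c}ev and Thorpe \cite{cst} located the seed rate at which this happens. Calder et al.\ \cite{poisson} argued heuristically that the shifted temperatures then solve a Poisson equation with sources weighted by degree. This motivated Poisson learning, whose continuum limit is studied in \cite{bungert}. Theorem~\ref{th:flow} is a rigorous form of that heuristic on a general graph, where the degrees must be replaced by other weights.

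The replacement of many small traps by a potential is classical for Brownian motion in Euclidean domains \cite{kac,rauch,pv}, and our comparison of the range of a walk with its occupation times descends from Kac's use of the Wiener sausage. The equation for $C$ is a variant of the coherent potential approximation of physics \cite{soven}. An equivalence of the same kind, between projection and ridge regularization, is known for sub-Gaussian sketches \cite{derezinski}. For general Markov chains, Pemantle and Volkov \cite{pemantle} compared fixed and resampled traps, asking whether trapping is certain. Matrices of the form $(L+C)^{-1}C$ are the kernels of random spanning forests \cite{avena,pilavci}. To our knowledge, no deterministic equivalent of the Dirichlet problem was known for arbitrary graphs.

Section~\ref{sec:dir} defines the heat bath and Section~\ref{sec:algo} the two classifiers to be compared. The results are stated in Section~\ref{sec:analysis} and applied to examples in Section~\ref{sec:ex}. Section~\ref{sec:conc} lists some open questions. Proofs are in the appendix.

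\section{Dirichlet problem with random seeds}
\label{sec:dir}

\subsection{Random seeds}

Let $A$ be the non-negative weight matrix of a strongly connected graph with $n\ge2$ nodes and no self-loops. It need not be symmetric. We write $d=A1$, $D=\diag(d)$, $P=D^{-1}A$ and $L=D-A$.

Each node $j$ belongs to the seed set $S$ independently, with probability $\alpha_j$. Let $\xi_j$ be the indicator of this event. The other nodes are called \emph{free}. The probabilities may depend on the labels, so some classes may be sampled more than others. We define the seed \emph{intensities} $a_j$ by $\alpha_j=1-e^{-a_j}$, and assume that
\[
0<a_j<1\quad\text{for all }j,\qquad s=\sum_{j}a_j>1 .
\]
For small intensities, $a_j\sim\alpha_j$ and $s$ is close to the mean number of seeds. The symbols $\mathbb P$, $\E$ and $\Var$ refer to the choice of $S$.

Given $f\in[0,1]^n$, the vector of temperatures $T$ solves the Dirichlet problem
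\[
T_j=f_j\quad(j\in S),\qquad (LT)_i=0\quad(i\notin S).
\]
Thus $T=Hf$, where $H_{ij}=H_{ij}(S)$ is the probability that $j$ is the first seed met by the random walk started at $i$. We set $H=0$ and $T=0$ if $S$ is empty.

\subsection{Equivalent heat bath}

Now remove the seeds and link \emph{every} node $j$, through a conductance $c_j>0$, to a reservoir at temperature $f_j$. With $C=\diag(c)$, the equilibrium $u$ satisfies $Lu=C(f-u)$, that is,
\[
u=Bf,\qquad B=GC,\qquad G=(L+C)^{-1}.
\]
The matrix $B$ is stochastic. The conductances are chosen as follows.

\begin{lemma}\label{lem:bath}
There is a unique positive vector $c$ such that
\begin{equation}\label{eq:bath}
B_{jj}=a_j\quad\text{for all }j .
\end{equation}
It minimizes $\log\det(L+C)-\sum_ja_j\log c_j$, which is a strictly convex function of $\log c$.
\end{lemma}

From now on, $c$ is this vector. Let $\pi$ be the stationary distribution of $B$. In an undirected graph, $\pi$ is proportional to $c$.

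Consider the continuous-time walk that jumps from $i$ to $j$ at rate $A_{ij}$ and is killed at rate $c_j$ while at $j$. Starting from $i$, it spends mean time $G_{ij}$ at $j$, dies at $j$ with probability $B_{ij}$, and visits $j$ with probability $h_{ij}=G_{ij}/G_{jj}$. By \eqref{eq:bath},
\begin{equation}\label{eq:mass}
B_{ij}=a_jh_{ij},\qquad \sum_ja_jh_{ij}=1 .
\end{equation}
So the nodes visited by the walk have total intensity 1 on average. We define the \emph{overlap} at node $i$ by
\[
\beta_i=\sum_ja_jh_{ij}^2,\qquad \bmax=\max_i\beta_i .
\]
This is the mean total intensity of the nodes visited by both of two independent walks from $i$. Note that $a_i\le\beta_i\le1$.

\section{Node classification algorithms}
\label{sec:algo}

Each node $i$ has a label $y_i\in\{1,\dots,K\}$, which is observed if $i$ is a seed. A superscript $(k)$ means that $f$ is the indicator of the nodes with label $k$. A bar denotes the average over all nodes.

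\subsection{Dirichlet classifier}

The algorithm of \cite{bonald} computes the centered temperatures $\Delta_i=T_i-\bar T$ for each label, and gives each free node $i$ the label
\[
\hat y_i=\arg\max_k\Delta_i^{(k)} .
\]
Ties are broken arbitrarily. Along a sequence of labeled graphs, we call a classifier \emph{consistent} if the expected fraction of misclassified nodes tends to 0.

\subsection{Deterministic classifier}

Let $w_{ij}=B_{ij}-\frac1n\sum_lB_{lj}$, so that $u_i-\bar u=\sum_jw_{ij}f_j$. A free node does not see its own label, so we replace $f_i$ by $u_i$ in this sum and define
\[
\delta_i=u_i-\bar u-w_{ii}(f_i-u_i),\qquad y^\star_i=\arg\max_k\delta_i^{(k)} .
\]
The \emph{margin} $m_i$ is the gap between the two largest of the scores $\delta^{(k)}_i$. The rule $y^\star$ uses all the labels. Its purpose is to predict the output of the Dirichlet classifier.

\section{Analysis}
\label{sec:analysis}

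The four theorems of this section hold for every graph and all intensities satisfying the assumptions of Section~\ref{sec:dir}.

\subsection{Influence of the seeds}

We first compare the mean influence of node $j$ on node $i$ in the two models.

\begin{theorem}\label{th:mean}
For all nodes $i,j$,
\[
\E H_{ij}\ge e^{-1}B_{ij}.
\]
Conversely, let $M\ge1$ and let $H'$ be the matrix obtained from seeds of intensities $Ma$. For every node $i$ and every set of nodes $U$,
\[
\sum_{j\in U}\E H'_{ij}\le M\sum_{j\in U}B_{ij}+\frac1M .
\]
\end{theorem}

The constant $e^{-1}$ is optimal. Take the two ends $i,j$ of a path with equal intensities, so that $\E H_{ij}=(e^{a_j}-1)e^{-s}$. As $s\downarrow1$, \eqref{eq:mass} forces $h_{ij}\to1$, and it remains to let $n\to\infty$.

Theorem~\ref{th:mean} determines, up to constant factors, how many seeds are needed for the temperatures to recover the labels. The average temperature that a node receives from wrong labels is, in each model,
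\[
\mathcal E(a)=\frac1n\sum_{i,j:\,y_i\ne y_j}\E H_{ij},\qquad
\mathcal E^\star(a)=\frac1n\sum_{i,j:\,y_i\ne y_j}B_{ij}.
\]
For $1\le M<s$, the theorem gives $e^{-1}\mathcal E^\star(a)\le\mathcal E(a)\le M\mathcal E^\star(a/M)+1/M$, and hence the following.

\begin{corollary}
Consider any sequence of labeled graphs with $\max_ja_j\to0$ and $s\to\infty$. Then $\mathcal E(ta)\to0$ for every $t>0$ if and only if $\mathcal E^\star(ta)\to0$ for every $t>0$.
\end{corollary}

\subsection{Temperatures}

The next theorem is our main result. It shows that the overlap measures both the accuracy of the heat bath and the randomness of the temperatures.

\begin{theorem}\label{th:main}
For every $f\in[0,1]^n$,
\[
\max_i\E(T_i-u_i)^2\le13\,\bmax,\qquad
\sum_i\pi_i\,\E(T_i-u_i)^2\le13\sum_i\pi_i\beta_i .
\]
Conversely, for every probability vector $\nu$, there is $f\in\{0,1\}^n$ such that
\[
\sum_i\nu_i\Var(T_i)\ge\frac1{30}\sum_i\nu_i\beta_i .
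\]
\end{theorem}

Take for $\nu$ a point mass, or $\pi$. On any given graph, no deterministic prediction of the temperatures, linear in $f$ or not, improves on the worst-case error of $u$ by more than an absolute constant. In particular, for any sequence of graphs, the following are equivalent:
\begin{enumerate}
\item[(i)] the temperatures concentrate: $\max_{f,i}\Var(T_i)\to0$;
\item[(ii)] the heat bath is asymptotically exact: $\max_{f,i}\E(T_i-u_i)^2\to0$;
\item[(iii)] $\bmax\to0$.
\end{enumerate}
The same holds with averages under $\pi$ in place of maxima over nodes.

\subsection{Heat flows}

By \eqref{eq:mass} and the Cauchy--Schwarz inequality, $\beta_i\ge1/s$. So Theorem~\ref{th:main} cannot resolve differences of temperature smaller than $1/\sqrt s$. The centered temperatures may be far smaller: they are of order $s/n$ in the block model of \cite{bonald}. To reach this scale, we estimate the heat $(LT)_j$ injected at node $j$. Let
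\[
\theta_{jk}=h_{jk}h_{kj},\qquad
\gamma=\max_j\sum_{k\ne j}\frac{a_k\theta_{jk}^2}{1-\theta_{jk}} .
\]
The parameter $\gamma$ accounts for pairs of nodes so tightly linked that a very large flow passes between them when both are seeds. We show in Appendix~\ref{app:flow} that
\begin{equation}\label{eq:gamma}
\gamma\le\bmax\max_jN_{jj},
\end{equation}
where $N_{ij}=(d_j+c_j)G_{ij}$ is the mean number of visits to $j$ of the killed walk from $i$.

\begin{theorem}\label{th:flow}
For every $f\in[0,1]^n$ and every node $j$,
\[
\E\Big|(LT)_j-\xi_j\frac{c_j}{\alpha_j}(f_j-u_j)\Big|\le\big(36\sqrt{\bmax}+\gamma\big)\,c_j .
\]
\end{theorem}

When $\bmax$ and $\gamma$ are small, each seed therefore acts as a source of deterministic strength $(c_j/\alpha_j)(f_j-u_j)$. In an undirected graph, $\Delta$ is the image of $LT$ by the pseudo-inverse of $L$, so centering amounts to solving a Poisson equation with these sources.

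\subsection{Classification}

The scale of the centered temperature at node $i$ is
\[
\sigma_i=\sum_j|w_{ij}|=2\max_{f\in[0,1]^n}|u_i-\bar u| .
\]
Write $x_{ij}=|w_{ij}|/\sigma_i$ and
\[
\varepsilon=40\sqrt{\bmax}+\gamma,\qquad
\chi_i=\sum_{j\ne i}x_{ij}\min\Big(1,\frac{x_{ij}}{\alpha_j}\Big).
\]
The number $\chi_i\in[0,1]$ is small when many seeds contribute to the centered temperature at $i$.

\begin{theorem}\label{th:class}
For every $f\in[0,1]^n$ and every node $i$,
\begin{align}
\E\Big|\Delta_i-\sum_jw_{ij}\Big(u_j+\frac{\xi_j}{\alpha_j}(f_j-u_j)\Big)\Big|&\le\varepsilon\sigma_i,\label{eq:linear}\\
\E\big[(1-\xi_i)\,|\Delta_i-\delta_i|\big]&\le(\varepsilon+3\sqrt{\chi_i})\,\sigma_i .\label{eq:centered}
\end{align}
Consequently, if $m_i>0$,
\[
\mathbb P(i\notin S,\ \hat y_i\ne y^\star_i)\le K(\varepsilon+3\sqrt{\chi_i})\,\frac{\sigma_i}{m_i}.
\]
\end{theorem}

Both errors are proportional to $\sigma_i$, so they remain informative when the temperatures are nearly constant. If $\chi_i$ is not small, \eqref{eq:linear} still describes the centered temperature, as a sum of independent variables. Averaging the last inequality over $i$, and using $\alpha_i\le\bmax$, gives a criterion for consistency.

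\begin{corollary}
Consider any sequence of labeled graphs with $K$ fixed and $\varepsilon\to0$. Assume that, for a uniformly chosen node $i$, $\chi_i$ tends to 0 and $\sigma_i/m_i$ is bounded, both in probability. Then the expected fraction of nodes where $\hat y$ and $y^\star$ differ tends to 0. In particular, the Dirichlet classifier is consistent if and only if $y^\star$ is.
\end{corollary}

For two classes, the error can be bounded in terms of the cut between them. Assume that the graph is undirected. Let $f$ be the indicator of one class, $f^\circ=f-\sum_j\pi_jf_j$, and let $\lambda$ be the smallest positive eigenvalue of $C^{-1}L$. The normalized cut
\[
\rho=\frac{f^\top Lf}{f^{\circ\top}Cf^\circ}
\]
is at least $\lambda$.

\begin{corollary}\label{cor:two}
In an undirected graph with two non-empty classes, the expected fraction of nodes misclassified by the Dirichlet classifier is at most
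\[
\frac1{\min(\bar f,1-\bar f)}\left(\sqrt{\frac{\rho-\lambda}{4(1+\rho)\,n\min_i\pi_i}}
+\frac{1+\lambda}{n}\sum_i\Big((\varepsilon+3\sqrt{\chi_i})\sigma_i+|w_{ii}|\Big)\right).
\]
\end{corollary}

This explains the benefit of centering. Since $B=(I+C^{-1}L)^{-1}$,
\begin{equation}\label{eq:collapse}
\sum_i\pi_i\Big(u_i-\sum_j\pi_jf_j\Big)^2\le\frac1{4(1+\lambda)^2}.
\end{equation}
With few seeds, $\lambda$ is large and the uncentered temperatures are nearly constant. In contrast, $(\rho-\lambda)/(1+\rho)\le1-\lambda/\rho$, and this bound is unchanged when $c$ is rescaled. It is small whenever the cut between the classes nearly attains its spectral lower bound.

\section{Examples}
\label{sec:ex}

In this section, $n\to\infty$, and the intensities satisfy $\max_ja_j\to0$, $\max_ja_j=O(\min_ja_j)$ and $s\to\infty$. The number of seeds may grow arbitrarily slowly.

\subsection{Transient graphs}

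Assume that there are a constant $M$ and a summable non-negative sequence $(b_t)$, both independent of $n$, such that
\begin{equation}\label{eq:transient}
(P^t)_{ij}\le\frac Mn+b_t\qquad\text{for all }i,j\text{ and }t\ge0 .
\end{equation}
This standard bound holds for undirected graphs with comparable degrees and an absolute spectral gap bounded away from 0, with $b_t$ decaying geometrically. It also holds for discrete tori of dimension $r\ge3$, with $b_t$ of order $(1+t)^{-r/2}$.

\begin{proposition}\label{prop:transient}
Under \eqref{eq:transient}, we have $\varepsilon\to0$. Moreover, uniformly in $j$,
\[
c_j\sim\frac{\alpha_jd_j}{g_j},\qquad g_j=\sum_{t=0}^{t_n}(P^t)_{jj},
\]
where $t_n\to\infty$ is any sequence of integers such that $t_n\max_ja_j\to0$.
\end{proposition}

Suppose that the graph is also undirected and that $\lambda\to\infty$. By \eqref{eq:collapse} and Theorem~\ref{th:main}, the temperature of each label is then close, in mean square under $\pi$, to the share of its class in $\sum_j\alpha_jd_j/g_j$. The factors $\alpha_j$ and $d_j$ correspond to the seed asymmetry and the label asymmetry found in \cite{bonald}. The factor $g_j$ is a third source of bias: without centering, a class loses weight if the walk tends to return quickly to its nodes. The degree weights of \cite{poisson} are recovered when $g_j$ is asymptotically constant.

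As a check, consider the block model of \cite{bonald}. It has fixed weights $p>q>0$ inside and between blocks, and we take block sizes $n_k$ proportional to $n$. Let the intensity be constant on block $k$, with $s_k$ seeds on average, and let $f$ be the indicator of a block. For $i$ in block $k$, we have $g_i\to1$, $c_i\sim\alpha_i(n_k(p-q)+nq)$ and $w_{ii}=a_i+O(1/n)$. The equation of the bath reads $nq(u_i-\bar u)=c_i(f_i-u_i)$, so that
\[
\delta_i\sim\frac{s_k(p-q)}{nq}(f_i-u_i).
\]
This agrees to first order with the exact solution in \cite{bonald}.

\subsection{Grids}

Now consider the torus $(\mathbb Z/m\mathbb Z)^r$ of fixed dimension $r$, with unit weights and equal intensities. By uniqueness and symmetry, all conductances equal some number $c$.

\begin{proposition}\label{prop:grid}
We have $\bmax\to0$ if and only if $r\ge2$.

Assume that $r\ge3$ and $s=o(m^{r-2})$. Let $f_j=1_\Omega(j/m)$ for a Jordan measurable subset $\Omega$ of the unit torus, and let $v$ be the solution of $-\nabla^2v=1_\Omega-|\Omega|$ with mean zero. Then $cm^2\to0$ and
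\[
\E\,\frac1n\sum_{i\notin S}\Big|\frac{\Delta_i}{cm^2}-v(i/m)\Big|\to0 .
\]
\end{proposition}

The threshold $r=2$ is that of the law of large numbers for the range of a random walk \cite{de}. In the second statement, the temperatures become constant while the centered ones, once rescaled, have a non-trivial limit. This limit need not classify correctly. If $\Omega$ is a stripe of width $b<1/2$, direct integration gives $v=b(1-b)(1-2b)/12>0$ on its boundary. Centering then extends the smaller class beyond its true boundary, and the classifier is not consistent.

\section{Conclusion}
\label{sec:conc}

We have shown that random seeds act on any graph as a deterministic heat bath, with a worst-case error of the same order as their own fluctuations. The approximation extends to the centered temperatures. Under explicit conditions, it reduces the consistency of the Dirichlet classifier to a deterministic computation.

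The condition on the overlap is necessary and sufficient for the temperatures, but we do not know how far the term $\gamma$ can be weakened in Theorem~\ref{th:class}. Our bounds vanish only when the seed rate does, and they assume independent seeds. It would also be useful to measure the overlap on real datasets, which we have not done.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:bath}}

Expanding the determinant gives
\[
\det(L+C)=\sum_{U\ne\emptyset}L_U\prod_{j\in U}c_j,
\]
where $L_U$ is the minor of $L$ obtained by deleting the rows and columns in $U$. Each $L_U$ is positive, by the matrix-tree theorem and strong connectivity. The indicator vectors $1_U$ of the non-empty sets have convex hull $\{x\in[0,1]^n:\sum_jx_j\ge1\}$, and $a$ lies in its interior. Hence the function
\[
t\in\mathbb R^n\mapsto\log\sum_{U\ne\emptyset}L_U\,e^{(1_U-a)^\top t}
\]
is strictly convex and tends to infinity as $|t|\to\infty$. So it has exactly one critical point, its minimum. For $t=\log c$, this is the function of the statement, and its derivative in $t_j$ is $c_jG_{jj}-a_j$.\qed

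\section{Proof of Theorem \ref{th:mean}}

We first set up the notation used in the remaining proofs. Let $(\omega_t)_{t\ge0}$ be the walk with jump rates $A_{ij}$, run forever and independent of $S$. We write $\Pw_i$ and $\Ew_i$ when it starts from $i$. Let $\tau_j$ and $\tau_S$ be the hitting times of $j$ and $S$, possibly 0, and let $\ell_j(t)$ be the time spent at $j$ up to time $t$. The killing time $\zeta$ is the time at which $\sum_kc_k\ell_k(t)$ reaches an independent exponential variable of mean 1. The killing site is $J=\omega_\zeta$. Define
\[
R_j=\sum_{k:\,\tau_k<\tau_j}a_k,\qquad Z_j=\sum_kc_k\ell_k(\tau_j),\qquad X_j=e^{-R_j},\qquad Y_j=e^{-Z_j}.
\]
Given the path, $X_j$ is the probability that no seed is met before $\tau_j$, and $Y_j$ is the probability that $\tau_j<\zeta$. Hence
\begin{equation}\label{eq:XY}
\E H_{ij}=\alpha_j\Ew_iX_j,\qquad h_{ij}=\Ew_iY_j .
\end{equation}
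A walk that reaches $j$ alive eventually dies at $j$ with probability $B_{jj}=a_j$. So for any bounded measurable function $F$ of the stopped path,
\begin{equation}\label{eq:J}
\Ew_iF(\omega_{[0,\tau_J]})=\sum_ja_j\Ew_i\big[Y_jF(\omega_{[0,\tau_j]})\big].
\end{equation}
Finally, for $k\ne j$, let $G^{j}_{kk}=\Ew_k\ell_k(\tau_j\wedge\zeta)$. The strong Markov property at $\tau_j$ gives
\begin{equation}\label{eq:green}
G^j_{kk}=G_{kk}-h_{kj}G_{jk}=G_{kk}(1-\theta_{jk}).
\end{equation}

The choice \eqref{eq:bath} makes the leading terms of $R_j$ and $Z_j$ cancel, in the following sense.

\begin{lemma}\label{lem:key}
For all $i,j$,
\[
\Gamma_{ij}:=\Ew_i[Y_j(R_j-Z_j)]=\sum_{k\ne j}a_k\theta_{jk}\,\Pw_i(\tau_k<\tau_j<\zeta).
\]
\end{lemma}

\begin{proof}
Fix $k\ne j$. By the Markov property,
\begin{align*}
\Ew_i[Y_j1_{\tau_k<\tau_j}]&=\Pw_i(\tau_k<\tau_j<\zeta)=\Pw_i(\tau_k<\tau_j\wedge\zeta)\,h_{kj},\\
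\Ew_i[Y_j\ell_k(\tau_j)]&=\int_0^\infty\Pw_i(\omega_t=k,\ t<\tau_j\wedge\zeta)\,h_{kj}\,dt
=\Pw_i(\tau_k<\tau_j\wedge\zeta)\,G^j_{kk}\,h_{kj}.
\end{align*}
So node $k$ contributes $(a_k-c_kG^j_{kk})\Pw_i(\tau_k<\tau_j<\zeta)$ to $\Gamma_{ij}$. By \eqref{eq:bath} and \eqref{eq:green}, $a_k-c_kG^j_{kk}=a_k\theta_{jk}$.
\end{proof}

\paragraph{Lower bound.}
Since $\theta_{jk}\le h_{jk}$, Lemma~\ref{lem:key} and \eqref{eq:mass} give $\Gamma_{ij}\le h_{ij}(1-a_j)$. Jensen's inequality, under the probability measure with density $Y_j/h_{ij}$, yields
\[
\Ew_iX_j=\Ew_i\big[Y_je^{-(R_j-Z_j)}\big]\ge h_{ij}e^{-\Gamma_{ij}/h_{ij}}\ge h_{ij}e^{a_j-1}.
\]
By \eqref{eq:XY},
\begin{equation}\label{eq:lower}
\E H_{ij}\ge e^{-1}(e^{a_j}-1)h_{ij}\ge e^{-1}B_{ij}.
\end{equation}

\paragraph{Upper bound.}
Let the seeds have intensities $Ma$. The probability that $j$ is a seed and $\tau_j<\zeta$ is at most $Ma_jh_{ij}=MB_{ij}$. It remains to bound the probability that no seed is met before $\zeta$. On this event, no node visited during $[0,\tau_J]$ is a seed. By \eqref{eq:J}, its probability is at most
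\[
\Ew_i\sum_ja_jY_je^{-M(R_j+a_j)}\le\Ew_i\sum_j\int_{R_j}^{R_j+a_j}e^{-Mx}\,dx\le\frac1M,
\]
because the intervals $(R_j,R_j+a_j)$ are disjoint.\qed

\section{Proof of Theorem \ref{th:main}}

We use three standard inequalities; see \cite{blm} for the first two.
\begin{itemize}
\item \emph{Efron--Stein.} For any real function $\Phi$ of the seed set,
\[
\Var\Phi(S)\le\sum_j\alpha_j(1-\alpha_j)\,\E\big(\Phi(S\cup\{j\})-\Phi(S\setminus\{j\})\big)^2 .
\]
\item \emph{Pinsker.} If $\mu,\mu'$ are probability densities and $\KL=\int\mu\log(\mu/\mu')$, then $(\int F\mu-\int F\mu')^2\le\KL/2$ for every $F$ with values in $[0,1]$.
\item \emph{Hellinger.} We also have $\int(\sqrt\mu-\sqrt{\mu'})^2\le\KL$, because $\log x\ge2(1-x^{-1/2})$.
\end{itemize}

We prove the upper bound for any function of the stopped path, as this is needed for Theorem~\ref{th:flow}. Let $W=\sum_{t\ge0}2^{-t-1}B^t$. This matrix is stochastic and has stationary distribution $\pi$.

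\begin{lemma}\label{lem:path}
Fix a node $i$ and a measurable function $F$ of the stopped path, with values in $[0,1]$. Let $\phi=\Ew_iF(\omega_{[0,\tau_J]})$ and $\Phi(S)=\Ew_iF(\omega_{[0,\tau_S]})$, where $\Phi(\emptyset)$ is any number in $[0,1]$. Then
\[
\E(\Phi(S)-\phi)^2\le8(W\beta)_i+5(B\beta)_i .
\]
\end{lemma}

\begin{proof}
\emph{Relative entropy.} Take as reference measure the sum over $j$ of the laws of $\omega_{[0,\tau_j]}$, together with one extra point standing for $S=\emptyset$. By \eqref{eq:J}, the law of $\omega_{[0,\tau_J]}$ has density $a_jY_j$ on the paths ending at $j$. The law of $\omega_{[0,\tau_S]}$, averaged over $S$, has density $\alpha_jX_j$ on these paths, and its remaining mass is on the extra point. The relative entropy of the first law with respect to the second is
\[
\KL=\sum_jB_{ij}\log\frac{a_j}{\alpha_j}+\sum_ja_j\Gamma_{ij}.
\]
The first sum is at most $\sum_kB_{ik}a_k$, since $\alpha_k\ge a_ke^{-a_k}$. For the second, apply Lemma~\ref{lem:key} with $\theta_{jk}\le h_{kj}$ and $\Pw_i(\tau_k<\tau_j<\zeta)\le h_{ik}h_{kj}$:
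\[
\sum_ja_j\Gamma_{ij}\le\sum_ka_kh_{ik}\sum_{j\ne k}a_jh_{kj}^2=\sum_kB_{ik}(\beta_k-a_k).
\]
Thus $\KL\le(B\beta)_i$. With $Q_j=|\sqrt{\alpha_jX_j}-\sqrt{a_jY_j}|$, it follows that
\begin{equation}\label{eq:bias}
(\E\Phi(S)-\phi)^2\le\tfrac12(B\beta)_i,\qquad \sum_j\Ew_iQ_j^2\le(B\beta)_i .
\end{equation}

\emph{Variance.} The status of node $j$ affects the stopped path only if the walk reaches $j$ before $S\setminus\{j\}$. This has probability $H_{ij}(S\cup\{j\})$, which equals 1 if $S\setminus\{j\}$ is empty. By the Efron--Stein inequality,
\[
\Var\Phi(S)\le\sum_j\alpha_j\,\E\big[H_{ij}(S\cup\{j\})^2\big].
\]
Let primes refer to a second, independent walk from $i$. The last expectation is the probability that neither walk meets a seed before reaching $j$. It is therefore at most $\Ew_i\min(X_j,X_j')$. Now
\[
\sqrt{\alpha_j\min(X_j,X'_j)}\le\sqrt{a_j\min(Y_j,Y'_j)}+\max(Q_j,Q'_j),
\]
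so that
\[
\alpha_j\min(X_j,X_j')\le2a_j\sqrt{Y_jY'_j}+2Q_j^2+2Q_j'^2 .
\]
Using \eqref{eq:bias}, we get
\begin{equation}\label{eq:var}
\Var\Phi(S)\le2\sum_ja_j\Big(\Ew_i\sqrt{Y_j}\Big)^2+4(B\beta)_i .
\end{equation}

The number $\Ew_i\sqrt{Y_j}$ is the probability of visiting $j$ when the killing rates are halved. Let $\tilde G=(L+C/2)^{-1}$ and $\tilde B=\tilde GC/2$. Since $\tilde G_{jj}\ge G_{jj}=a_j/c_j$,
\[
\Ew_i\sqrt{Y_j}=\frac{\tilde G_{ij}}{\tilde G_{jj}}\le\frac{2\tilde B_{ij}}{a_j}.
\]
Moreover, $\tilde B^{-1}=2B^{-1}-I$, so $\tilde B=(2I-B)^{-1}B=WB$. By convexity of the square,
\[
\sum_j\frac{\tilde B_{ij}^2}{a_j}\le\sum_lW_{il}\sum_j\frac{B_{lj}^2}{a_j}=(W\beta)_i .
\]
The first term in \eqref{eq:var} is thus at most $8(W\beta)_i$. Adding the squared bias from \eqref{eq:bias} completes the proof.
\end{proof}

\paragraph{Upper bounds.}
Let $F$ be the value of $f$ at the end of the path, and $\Phi(\emptyset)=0$. Then $\Phi(S)=T_i$ and $\phi=u_i$. Both bounds follow from Lemma~\ref{lem:path}, since $B$ and $W$ are stochastic and preserve $\pi$.

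\paragraph{Lower bound.}
As $H_{ij}$ vanishes unless $j\in S$, the Cauchy--Schwarz inequality gives $\E H_{ij}^2\ge(\E H_{ij})^2/\alpha_j$. By \eqref{eq:lower},
\[
\Var(H_{ij})\ge\frac{(\E H_{ij})^2}{e^{a_j}-1}\ge e^{-2}a_jh_{ij}^2 .
\]
The average of $\Var(T_i)$ over all $f\in\{0,1\}^n$ is
\[
\frac14\Var\Big(\sum_jH_{ij}\Big)+\frac14\sum_j\Var(H_{ij})\ge\frac{\beta_i}{4e^2}\ge\frac{\beta_i}{30}.
\]
Sum this inequality against $\nu$, and choose $f$ for which the sum is at least its average.\qed

\section{Proof of Theorem \ref{th:flow}}
\label{app:flow}

First, \eqref{eq:green} gives $1-\theta_{jk}=G^k_{jj}/G_{jj}\ge1/N_{jj}$, because the initial stay at $j$ lasts $1/(d_j+c_j)$ on average. Together with $\theta_{jk}\le h_{jk}$, this proves \eqref{eq:gamma}.

Fix $j$. Let $T^-$ be the vector of temperatures for the seed set $S\setminus\{j\}$, and let
\[
V=G_{jj}\sum_kA_{jk}\,\Pw_k(\tau_{S\setminus\{j\}}<\tau_j).
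\]
Thus $V/G_{jj}$ is the rate at which the walk leaves $j$ on an excursion that meets another seed. Both $T^-$ and $V$ are independent of $\xi_j$. If $j\in S$, then $T_k=T^-_k+(f_j-T^-_j)H_{kj}$ for all $k$. Since $(LT^-)_j=0$, we have in all cases
\begin{equation}\label{eq:flow}
(LT)_j=\xi_j\frac{c_j}{a_j}\,V\,(f_j-T^-_j).
\end{equation}
We show that $V$ is close to 1 by bounding its mean and its lower tail.

\paragraph{Mean.}
From $e^{-x}\ge1-x$ we get $\Ew_kX_j\ge h_{kj}-\Gamma_{kj}$. Hence
\[
\E V=G_{jj}\sum_kA_{jk}(1-\Ew_kX_j)\le G_{jj}\sum_kA_{jk}(1-h_{kj})+G_{jj}\sum_kA_{jk}\Gamma_{kj}.
\]
The first term is $(LG)_{jj}=1-a_j$. By Lemma~\ref{lem:key}, the second is
\[
G_{jj}\sum_{l\ne j}a_l\theta_{jl}\Lambda_{l}h_{lj},\qquad\text{where}\quad\Lambda_l=\sum_kA_{jk}\Pw_k(\tau_l<\tau_j\wedge\zeta).
\]
The killed walk from $j$ spends mean time $G^l_{jj}$ at $j$ before $\tau_l$. During that time, it starts at rate $\Lambda_l$ an excursion that reaches $l$ before returning or dying. There is one such excursion if $\tau_l<\zeta$ and none otherwise, so $h_{jl}=G^l_{jj}\Lambda_l$. By \eqref{eq:green}, $G_{jj}\Lambda_lh_{lj}=\theta_{jl}/(1-\theta_{jl})$. We conclude that
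\begin{equation}\label{eq:meanV}
\E V\le1+\gamma .
\end{equation}

\paragraph{Lower tail.}
Apply Lemma~\ref{lem:path} to the walk from $j$, with $\Phi(\emptyset)=1$ and with $F$ the indicator that the stopped path spends more than $G_{jj}$ units of time at $j$. Given a set $S$ not containing $j$, the time $\ell_j(\tau_S)$ is exponential with rate $V/G_{jj}$. Therefore
\[
\Phi(S)=(1-\xi_j)e^{-V}.
\]
On the other side, $\ell_j(\zeta)$ is exponential with mean $G_{jj}$, so it exceeds $G_{jj}$ with probability $e^{-1}$. It differs from $\ell_j(\tau_J)$ only if, for some node $k$, the walk reaches $k$, then visits $j$, then dies at $k$. Hence
\[
|\phi-e^{-1}|\le\sum_kh_{jk}h_{kj}B_{jk}\le\beta_j .
\]
Since $\alpha_j\le\beta_j\le\sqrt{\bmax}$, Lemma~\ref{lem:path} gives
\[
\E|e^{-V}-e^{-1}|\le\alpha_j+\sqrt{13\bmax}+\beta_j\le(2+\sqrt{13})\sqrt{\bmax}.
\]
Now $(1-V)_+\le e\,|e^{-V}-e^{-1}|$ and $|V-1|=V-1+2(1-V)_+$. With \eqref{eq:meanV}, we obtain
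\[
\E|V-1|\le\gamma+30.5\sqrt{\bmax}.
\]

\paragraph{Conclusion.}
By \eqref{eq:flow} and independence, the expectation in the theorem equals
\[
c_j\,\E\Big|\frac{\alpha_j}{a_j}V(f_j-T_j^-)-(f_j-u_j)\Big|
\le c_j\Big(\E|V-1|+1-\frac{\alpha_j}{a_j}+\E|T^-_j-u_j|\Big).
\]
We have $1-\alpha_j/a_j\le a_j/2$. Also $T^-_j=T_j$ unless $j\in S$, so Theorem~\ref{th:main} gives $\E|T^-_j-u_j|\le\alpha_j+\sqrt{13\bmax}$. The result follows from $30.5+0.5+1+\sqrt{13}<36$.\qed

\section{Proof of Theorem \ref{th:class}}

Let $z=T+C^{-1}LT$. Then $T=Bz$, so $\Delta_i=\sum_jw_{ij}z_j$. Define
\[
\tilde z_j=u_j+\frac{\xi_j}{\alpha_j}(f_j-u_j)=f_j+\Big(\frac{\xi_j}{\alpha_j}-1\Big)(f_j-u_j).
\]
Theorems~\ref{th:main} and~\ref{th:flow} give $\E|z_j-\tilde z_j|\le(\sqrt{13}+36)\sqrt{\bmax}+\gamma\le\varepsilon$. This proves \eqref{eq:linear}.

If $i$ is free, then $\tilde z_i=u_i$ and
\[
\sum_jw_{ij}\tilde z_j-\delta_i=\sum_{j\ne i}w_{ij}\Big(\frac{\xi_j}{\alpha_j}-1\Big)(f_j-u_j).
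\]
The terms on the right are independent and have mean zero. Term $j$ has mean absolute value at most $2\sigma_ix_{ij}$ and variance at most $\sigma_i^2x_{ij}^2/\alpha_j$. Use the first bound when $x_{ij}>\alpha_j$, and the second otherwise. The mean absolute value of the sum is then at most $\sigma_i(2\chi_i+\sqrt{\chi_i})\le3\sigma_i\sqrt{\chi_i}$. This proves \eqref{eq:centered}.

Finally, $\hat y_i\ne y^\star_i$ implies $\sum_k|\Delta^{(k)}_i-\delta^{(k)}_i|\ge m_i$, and we conclude by Markov's inequality.\qed

\section{Proof of Corollary \ref{cor:two}}

The matrix $C^{-1}L$ is self-adjoint in $\ell^2(\pi)$, and $f^\circ$ is orthogonal to its kernel. Expand $f^\circ$ in an orthonormal eigenbasis, with coefficients $\varphi_l$ and eigenvalues $\lambda_l\ge\lambda$. Then $\sum_l\varphi_l^2\le1/4$, and $\rho$ is the average of the $\lambda_l$ with weights $\varphi_l^2$. Let $\psi=(1+\lambda)Bf^\circ-f^\circ$. By Jensen's inequality,
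\[
\sum_i\pi_i\psi_i^2=\sum_l\varphi_l^2\Big(1-\frac{1+\lambda}{1+\lambda_l}\Big)^2
\le\sum_l\varphi_l^2\Big(1-\frac{1+\lambda}{1+\lambda_l}\Big)\le\frac{\rho-\lambda}{4(1+\rho)}.
\]
Hence $\frac1n\sum_i|\psi_i-\bar\psi|$ is at most the square root in the statement. Note that $\psi_i-\bar\psi=(1+\lambda)(u_i-\bar u)-(f_i-\bar f)$.

The centered temperatures of the two labels are opposite. So if a free node $i$ is misclassified, then $\Delta_i(f_i-\bar f)\le0$, and
\[
\min(\bar f,1-\bar f)\le|(1+\lambda)\Delta_i-(f_i-\bar f)|\le|\psi_i-\bar\psi|+(1+\lambda)\big(|\Delta_i-\delta_i|+|w_{ii}|\big).
\]
Sum over the misclassified nodes, take expectations and apply \eqref{eq:centered}.\qed

\section{Proof of Proposition \ref{prop:transient}}

At each visit to $j$, the walk dies with probability $\eta_j=c_j/(d_j+c_j)$, and otherwise jumps according to $P$. Thus $a_j=\eta_jN_{jj}\ge\eta_j$. With $\eta=\min_j\eta_j$,
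\[
N_{ij}\le\sum_{t\ge0}(1-\eta)^t(P^t)_{ij}\le\frac M{n\eta}+\sum_tb_t .
\]
At a node where $\eta_j=\eta$, this gives $\min_ka_k\le M/n+\eta\sum_tb_t$. Since $n\min_ka_k\to\infty$, we deduce that $\max_ka_k=O(\eta)$, that $n\eta\to\infty$, and that $\max_jN_{jj}=O(1)$.

By \eqref{eq:transient}, $\sum_j(P^t)_{ij}(P^{t'})_{ij}\le M/n+b_{\max(t,t')}$. As $h_{ij}\le N_{ij}$,
\[
\bmax\le\max_ka_k\sum_{t\ge0}(2t+1)(1-\eta)^t\Big(\frac Mn+b_t\Big)
=O\Big(\frac1{n\eta}+\sum_{t\ge0}\eta(2t+1)(1-\eta)^tb_t\Big).
\]
The factor $\eta(2t+1)(1-\eta)^t$ is at most 2 and tends to 0 for each $t$. So $\bmax\to0$ by dominated convergence, and $\gamma\to0$ by \eqref{eq:gamma}.

Finally,
\[
(1-\max_ka_k)^{t_n}g_j\le N_{jj}\le g_j+\frac M{n\eta}+\sum_{t>t_n}b_t .
\]
Since $g_j\ge1$, we get $N_{jj}\sim g_j$ uniformly, and $c_j=d_j\eta_j/(1-\eta_j)\sim\alpha_jd_j/g_j$.\qed

\section{Proof of Proposition \ref{prop:grid}}

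The eigenvalues of $L$ are $\lambda_x=\sum_{l=1}^r4\sin^2(\pi x_l/m)$, for integer vectors $x\in(-m/2,m/2]^r$; in this proof, $\pi$ is the usual constant. They satisfy $16|x|^2\le m^2\lambda_x\le4\pi^2|x|^2$. With $\kappa=cm^2$, the eigenvalues of $B$ are $\mu_x=\kappa/(\kappa+m^2\lambda_x)$. By translation invariance,
\[
s=\sum_x\mu_x,\qquad\bmax=\frac1s\sum_x\mu_x^2 .
\]
Since $s/n\ge c/(c+4r)$, we have $c\to0$, that is, $\sqrt\kappa=o(m)$.

\paragraph{Overlap.}
For $r=1$, both sums are of order $1+\sqrt\kappa$, so $\bmax$ is bounded away from 0. For $r=2$, we have $\sum_x\mu_x^2=O(1+\kappa)$. The terms with $\max(1,\sqrt\kappa)\le|x|<m/2$ show that $s/\kappa$ is at least a constant times $\log(m/\max(1,\sqrt\kappa))$, which tends to infinity. Hence $\bmax\to0$. For $r\ge3$, Proposition~\ref{prop:transient} applies.

\paragraph{Deterministic limit.}
Let $r\ge3$ and $s=o(m^{r-2})$. By Proposition~\ref{prop:transient}, $\varepsilon\to0$ and $c$ is of order $s/n$, so $\kappa\to0$. The vector $(u-\bar u)/\kappa$ is obtained from $f$ by the Fourier multiplier $1/(\kappa+m^2\lambda_x)$ on the frequencies $x\ne0$. This multiplier tends to $1/(4\pi^2|x|^2)$ and is at most $1/(16|x|^2)$. Each normalized Fourier coefficient of $f$ is a Riemann sum converging to that of $1_\Omega$, and $v$ is continuous. Truncating the high frequencies and using Parseval's identity, we get
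\[
\frac1n\sum_i\Big(\frac{u_i-\bar u}\kappa-v(i/m)\Big)^2\to0 .
\]

\paragraph{Fluctuations.}
We have $|w_{ii}|\le s/n=O(c)=o(\kappa)$. In view of \eqref{eq:centered}, it remains to show that $\sigma_i=O(\kappa)$ and $\sigma_i^2\chi_i=o(\kappa^2)$; neither quantity depends on $i$. Write
\[
w_{ij}=c\int_0^\infty e^{-ct}\Big((e^{-tL})_{ij}-\frac1n\Big)dt=w'_{ij}+w''_{ij},
\]
by splitting the integral at $t=\vartheta m^2$ for a fixed $\vartheta>0$. Then
\[
\sum_j|w'_{ij}|\le2\vartheta\kappa,\qquad
|w''_{ij}|\le\frac cn\sum_{x\ne0}\frac{e^{-\vartheta m^2\lambda_x}}{\lambda_x}\le M_\vartheta\frac\kappa n,
\]
where $M_\vartheta$ does not depend on $m$. Taking $\vartheta=1$ gives $\sigma_i=O(\kappa)$. Let $\alpha$ be the common seed probability. Separating the nodes $j$ with $|w'_{ij}|\ge|w''_{ij}|$ from the others,
\[
\sigma_i^2\chi_i\le\sum_j|w_{ij}|\min\Big(\sigma_i,\frac{|w_{ij}|}{\alpha}\Big)
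\le4\vartheta\kappa\sigma_i+\frac{4M_\vartheta^2\kappa^2}{\alpha n}.
\]
Since $\alpha n\to\infty$, letting $m\to\infty$ and then $\vartheta\to0$ completes the proof.\qed

\end{document}
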